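\documentclass{article}
\usepackage{amsmath,amsthm}

\title{Optimality of the Euclidean production scheme by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Higgins proved that his Euclidean scheme produces $n$ identical objects
in the least possible time, given $n$ agents of two different speeds and
instantaneous handovers. We give a short proof that needs no calculation
of work records: when the objects are suitably numbered, the matrix of
the scheme is symmetric.
\end{abstract}

\section{Introduction and context of the problem}

In the \emph{Biker-hiker problem} of Higgins \cite{BH}, a party of
travellers shares a smaller number of bicycles and aims to finish a
journey as early as possible. A manufacturing variant is studied in
\cite{PO}. There, $n$ agents of differing speeds must build $n$ identical
objects, and production may be halted so that unfinished objects can
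change hands. Passing the objects round a circle achieves the least
possible time, at the cost of $n-1$ halts. For two types of agent,
numbering $r_1$ and $r_2$, Higgins defined the \emph{Euclidean scheme}
$E(r_1,r_2)$, which often needs far fewer halts. His main result
\cite[Theorem 3.4]{PO} is that this scheme also takes the least possible
time.

The proof in \cite{PO}, which is the only one we know of, follows the
time that each object has spent with each type of agent. Four formulas
for these \emph{work records} are established together by induction on
the stages of the scheme. Odd and even stages are treated separately in
the base case, in the inductive step and at termination.

We replace that induction by one observation. Tabulate the type of agent
that holds each object (row) in each unit of time (column). Every column
contains the two types $r_1$ and $r_2$ times respectively, just because
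every agent is at work. Optimality asks the same of the rows. But if the
objects are listed in the order in which they drop out of the exchanges,
\emph{the table is its own transpose}.

The table itself, and the criterion for optimality in terms of its rows
and columns, are due to Higgins \cite[Section 4.1]{PO}, who also used
transposition in \cite{BH} to relate two kinds of Biker-hiker scheme. Our
contribution is the symmetry of the Euclidean scheme and the proof that
it yields. No result of either paper is assumed.

Section 2 states the problem and shows that a symmetric matrix gives an
optimal scheme. In Section 3 we recall the Euclidean scheme and prove the
theorem. Section 4, which the proof does not need, recovers the work
records from the symmetry.

\section{The general problem}

\subsection{Definitions and the lower bound}

We use the setting and terminology of \cite{PO}. There are $n$ identical
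objects and $n$ agents, of which $k_i$ have type $i$ $(1\leq i\leq m)$.
An agent of type $i$ builds at the constant rate of $1/t_i$ objects per
hour, where $t_i>0$. An agent works on one object at a time, an object is
worked by one agent at a time, and handovers take no time. A scheme is
\emph{optimal} if it completes all the objects in the least possible
time.

Together the agents build at most $R=\sum_i k_i/t_i$ objects per hour.
We measure time in \emph{atomic units} (a.u.) of $1/R$ hours, so that no
scheme can complete the $n$ objects in less than $n$ a.u.

\subsection{Schemes with a symmetric matrix}

Consider a scheme that runs for $n$ consecutive intervals
$I_1,\dots,I_n$ of $1$ a.u.\ each, and in each interval matches the
objects $O_1,\dots,O_n$ one-to-one with the agents. Its \emph{matrix} $M$
is given by
\[
M(u,v)=\text{the type of the agent holding $O_u$ during $I_v$}.
\]

\textbf{Proposition 2.2.1} If $M$ is symmetric, then each object is
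worked by agents of type $i$ for exactly $k_i$ a.u.\ $(1\leq i\leq m)$,
and the scheme is optimal.

\begin{proof}
Each column lists the types of all the agents, and so contains $i$
exactly $k_i$ times. By symmetry so does each row. The proportion of each
object built in the $n$ a.u.\ is therefore $\sum_i k_i/(Rt_i)=1$, and the
lower bound is attained.
\end{proof}

\textbf{Example 2.2.2} The cyclic scheme on agents $A_1,\dots,A_n$ gives
$O_u$ to $A_{u+v-1}$ during $I_v$, with subscripts read modulo $n$. This
rule is symmetric in $u$ and $v$, so the scheme is optimal, which is
\cite[Theorem 2.2.2]{PO}.

\section{The $m=2$ case: symmetry of the Euclidean scheme}

Let there be $r_1$ agents of type 1 and $r_2$ of type 2, where
$r_1\geq r_2\geq1$ and $n=r_1+r_2$. Either type may be the faster. Write
the Euclidean algorithm for this pair as
\[
r_i=a_ir_{i+1}+r_{i+2},\qquad 0\leq r_{i+2}<r_{i+1}
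\qquad(1\leq i\leq\ell),
\]
ending with $r_{\ell+2}=0$. The following is \cite[Definition 3.1]{PO},
except that we do not require $r_1$ and $r_2$ to be coprime and we allow
$\ell=1$.

\vspace{.2cm}

\textbf{Definition 3.1 (Euclidean scheme)} The scheme $E(r_1,r_2)$ has
$\ell$ stages. In each of them one type of agent is \emph{major} and the
other \emph{minor}. Type 1 is major in Stage 1, and the roles alternate
from stage to stage.

Stage $i$ opens with $r_i$ \emph{active} objects held by major agents and
$r_{i+1}$ held by minor agents; at the outset all objects are active. Put
$a=a_i$. The active objects held by minor agents form the set $S_0$.
Those held by major agents are divided, in any way, into sets
$S_1,\dots,S_a$ of size $r_{i+1}$ and a set $S_{a+1}$ of size $r_{i+2}$.
For $j=0,1,\dots,a-1$ in turn:
\begin{itemize}
\item[$(*)$] All agents work for $r_{i+1}$ a.u.\ and halt. The minor
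agents holding $S_j$ then exchange objects with the major agents holding
$S_{j+1}$. The objects of $S_j$ cease to be active and become
\emph{passive}: they stay with their new agents to the end.
\end{itemize}
This leaves $S_a$ active with minor agents and $S_{a+1}$ active with
major agents. For $i<\ell$ that is the opening position of Stage $i+1$,
once the roles are reversed. For $i=\ell$ the set $S_{a+1}$ is empty, and
the stage closes with all agents working for a further
$r_{\ell+1}=|S_a|$ a.u.

\vspace{.2cm}

\textbf{Theorem 3.2} The Euclidean scheme $E(r_1,r_2)$ lasts $n$ a.u.,
and its matrix is symmetric for a suitable numbering of the objects.
Hence each object is worked for $r_1$ a.u.\ by type 1 agents and for
$r_2$ a.u.\ by type 2 agents, and $E(r_1,r_2)$ is optimal.

\begin{proof}
The halts cut the scheme into \emph{rounds}. The \emph{batch} of a round
is the set of active objects held by minor agents during it; this is
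$S_j$ in $(*)$, and $S_a$ in the closing round. Each round lasts as many
a.u.\ as its batch has objects, and each object lies in exactly one
batch, that of the last round in which it is active. So the scheme lasts
$n$ a.u., and we may number the objects so that
\[
\text{$O_u$ belongs to the batch of the round containing $I_u$.}
\]

Let $u<v$, and let major and minor refer to the round containing $I_u$.
If $I_v$ lies in the same round, then $O_u$ and $O_v$ both belong to its
batch, so $M(u,v)$ and $M(v,u)$ are both the minor type. If $I_v$ lies in
a later round, then both are the major type: $M(u,v)$ because $O_u$
passes permanently to a major agent when its round ends, and $M(v,u)$
because during that round $O_v$ is active but outside the batch. Thus $M$
is symmetric, and Proposition 2.2.1 applies.
\end{proof}

\textbf{Example 3.3} The rounds of $E(8,5)$ have lengths $5,3,2,1,1,1$.
Figure 1 shows the matrix in block form, each entry standing for a
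constant block. It is the matrix of \cite[Figure 2]{PO}, with $2$ written
for $0$ and the rows taken in the order $1$--$5$, $11$--$13$, $6$, $7$,
$10$, $9$, $8$.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
 & \multicolumn{6}{c|}{length of round}\\
size of batch & 5 & 3 & 2 & 1 & 1 & 1\\
\hline\hline
5 & \textbf{2} & 1 & 1 & 1 & 1 & 1\\ \hline
3 & 1 & \textbf{1} & 2 & 2 & 2 & 2\\ \hline
2 & 1 & 2 & \textbf{2} & 1 & 1 & 1\\ \hline
1 & 1 & 2 & 1 & \textbf{1} & 2 & 2\\ \hline
1 & 1 & 2 & 1 & 2 & \textbf{1} & 2\\ \hline
1 & 1 & 2 & 1 & 2 & 2 & \textbf{1}\\ \hline
\end{tabular}

\vspace{.2cm}

Figure 1: block matrix of $E(8,5)$, with the minor type of each round in
bold.
\end{center}

\section{Halt numbers and work records}

By Definition 3.1, Stage $i$ has $a_i$ halts and runs for $a_ir_{i+1}$
a.u.\ up to the last of them. The halt number of $E(r_1,r_2)$ is thus
$\sum_i a_i$, as noted in \cite[Corollary 3.5]{PO}. Here, as in
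\cite{PO}, optimality refers to production time, and we make no claim
that this number of halts is the least possible.

The \emph{work record} of an object at a given moment is the pair of
times, in a.u., for which it has so far been worked by agents of types 1
and 2. The four formulas carried through the original induction,
\cite[(7)--(10)]{PO}, can now be read off from the theorem.

\vspace{.2cm}

\textbf{Corollary 4.1} Just after the last exchange of Stage $i$ there
remain $r_{i+1}+r_{i+2}$ a.u.\ of production, and the work records are as
follows.
\[
\begin{array}{c|c|c}
 & \text{objects made passive in Stage } i & \text{objects still active}\\
\hline
i\text{ odd} & (r_1-r_{i+1}-r_{i+2},\ r_2) & (r_1-r_{i+2},\ r_2-r_{i+1})\\
i\text{ even} & (r_1,\ r_2-r_{i+1}-r_{i+2}) & (r_1-r_{i+1},\ r_2-r_{i+2})
\end{array}
\]

\begin{proof}
Let major and minor refer to Stage $i$, and suppose that $s$ a.u.\ have
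elapsed. In the numbering of Theorem 3.2 the active objects are
$O_{s+1},\dots,O_n$, so the time remaining is
$n-s=|S_a|+|S_{a+1}|=r_{i+1}+r_{i+2}$. An object made passive in Stage
$i$ spends all of it with a major agent.

For an active object $O_v$, the types still to come are
$M(v,u)=M(u,v)$ for $u>s$. These are the types of the agents holding
$O_{s+1},\dots,O_n$ during $I_v$. From now on those objects are exchanged
only among themselves, so $r_{i+2}$ of these types are major and
$r_{i+1}$ are minor.

In each case, subtracting the work still to come from the final record
$(r_1,r_2)$ gives the entry in the table.
\end{proof}

\end{document}
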